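# On the critical tail weight for shrunken local linear estimators

Claude

*Autonomous unpublished manuscript*

A local linear estimator with a compactly supported kernel can be stabilized by shrinking it towards a second local linear estimator, whose kernel $L$ has infinite support. The device is meant for windows that contain few data, yet its theory assumes that they contain many. We determine when it works at all bandwidths. Suppose the design density is continuous and positive on the $d$-dimensional unit cube, $L$ is positive and radially non-increasing, and the shrinkage parameter is not too small. We give a necessary and sufficient condition on $L$ for the mean conditional variance to be bounded uniformly in the bandwidth. If $L(u)$ decreases like $|u|^{-\alpha}$, the condition is $\alpha<2(d^2+d+1)$. When it fails, no choice of shrinkage parameter helps. In one dimension the critical kernel is Student's $t$ with five degrees of freedom, the kernel used by Cheng, Hall and Titterington. For smooth curves, its mean squared error at interior points is asymptotic to $0.8346\ldots\sigma^2\log(1/nh)$ as $n\to\infty$ and $nh\to0$. For $\alpha>d+2$ and independent, identically distributed errors, the same exponent decides whether local linear interpolation with inverse-power weights has a finite or an infinite limiting integrated squared error.

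*Keywords:* Bandwidth, interpolation, mean squared error, moving least squares, shrinkage, sparse design, Student's $t$ kernel, variance

## 1. Introduction

Under random design, a local linear estimator with a compactly supported kernel has infinite unconditional variance (Seifert and Gasser, 1996). Cheng, Hall and Titterington (1997) proposed shrinking it towards a local linear estimator with the same bandwidth $h$ and a polynomially decreasing kernel $L$. They showed that the classical mean squared error formula then holds, provided that $nh$ diverges at a polynomial rate and the shrinkage parameter tends to zero at no more than a polynomial rate. Their theorem allows any polynomial decay faster than $|u|^{-3}$. Their simulations used Student's $t$ density with five degrees of freedom.

One virtue claimed for the method is resistance to a shrinkage parameter that is too large. We ask whether it also resists a bandwidth that is too small. When the window is empty, does shrinkage still keep the variance of the estimate within a constant multiple of the variance of one observation? We shall see that the answer depends on the tails of $L$, and that it changes at exactly five degrees of freedom.

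Earlier unconditional theory does not address this question. Hall and Marron (1997) found necessary and sufficient conditions on the shrinkage parameter for the classical formula. They also showed that many infinitely supported kernels, including the Normal, need no shrinkage at all. That formula presupposes $nh\to\infty$. Hall *et al.* (1997) treated vanishing design densities by adapting the bandwidth. Tapiro-Moshe *et al.* (2026) studied moving least squares on random points, with approximation errors measured by the fill distance.

As $h\to0$, an estimator whose kernel decreases like $|u|^{-\alpha}$ becomes the moving least squares interpolant of Lancaster and Šalkauskas (1981). Our question is therefore related to work on the interpolation of noisy data. The local constant interpolant is consistent when $\alpha=d$ (Devroye *et al.*, 1998). Barzilai *et al.* (2025) showed that, in classification, its overfitting is 'tempered' in the sense of Mallinar *et al.* (2022) for every $\alpha>d$. Chhor *et al.* (2022) obtained optimal rates for local polynomial interpolants with weakly singular kernels and conventional bandwidths. Joshi *et al.* (2024) showed that spikes caused by close design points make the squared error of minimum-norm ReLU interpolants diverge. Spikes also drive our results. They produce a transition in $\alpha$ which has no local constant counterpart, and which to our knowledge has not been identified before.

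We now define the estimator. Let $Y_i=g(X_i)+e_i$ for $1\le i\le n$, where the $X_i$ are independent with density $f$ on $\mathcal I=[0,1]^d$. Fix $x\in\mathcal I$ and put $v_i=(1,(X_i-x)^T)^T$. For a kernel $M$, define
$$D_M=\det\sum_i M\{(X_i-x)/h\}\,v_iv_i^T .$$
Let $\bar g$ and $\tilde g$ be the local linear estimators with kernels $K$ and $L$, respectively. The shrunken estimator is
$$\hat g(x)=\frac{D_K\,\bar g(x)+\eta D_L\,\tilde g(x)}{D_K+\eta D_L}=\sum_i W_iY_i, \tag{1}$$
where $0<\eta\le\infty$. We take $\hat g=\tilde g$ if $D_K=0$ or $\eta=\infty$. For $d=1$ this is formula (3) of Cheng *et al.* (1997).

Section 2 states our results, and Section 3 describes their numerical implications. Proofs are given in the Appendix.

## 2. Methodology

Assume that $f$ is continuous and positive on $\mathcal I$, and that, given the design, the $e_i$ are uncorrelated with mean zero and variance $\sigma^2>0$. Let $K$ be bounded and non-negative, zero for $|u|>1$, and bounded away from zero near the origin. Let $L$ be a bounded, positive, non-increasing function of $|u|$, which we also regard as a function on $[0,\infty)$. We call these conditions $(C_1)$.

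Put $\lambda=nh^d$. Conditions $(C_2)$ are that $0<h\le1$, and that $\eta=\eta(n,h)$ is non-random and satisfies
$$\eta\ge\eta_0(1+\lambda)^{-\beta}$$
for fixed $\eta_0>0$ and $\beta\ge0$. They cover fixed $\eta$, the choice $\eta=\sqrt n$ favoured by Cheng *et al.*, and the unmixed estimator $\tilde g$.

We say that $L$ has *index* $\alpha$ if $(1+u)^\alpha L(u)$ is bounded away from zero and infinity. The index is *exact* if, in addition, $u^\alpha L(u)$ converges as $u\to\infty$. The $d$-variate Student kernel with $\nu$ degrees of freedom has exact index $\nu+d$.

The conditional variance of $\hat g(x)$ is $\sigma^2V$, where $V=\sum W_i^2$. Define
$$\alpha_d=2(d^2+d+1).$$

**Theorem 2.1.** Assuming $(C_1)$ and $(C_2)$, the following are equivalent.

(a) For some $a<\alpha_d$ and $C<\infty$,
$$L(s)\le C(t/s)^aL(t)\qquad\text{whenever }0<s\le t. \tag{2}$$

(b) For some $n_0$ and $C$, we have $EV\le C/(1+nh^d)$ for all $n\ge n_0$, $0<h\le1$ and $x\in\mathcal I$.

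(c) For some $n\ge d+2$ and some interior point $x$, $EV$ remains bounded as $h\to0$.

If (a) fails, then $\limsup_{h\to0}E\{\hat g(x)-g(x)\}^2=\infty$ for every $n\ge d+2$, every interior $x$ and every $g$. This remains true however $\eta$ is chosen, even if it depends on the data.

A kernel of index $\alpha$ satisfies (a) if and only if $\alpha<\alpha_d$. Normal and exponential kernels never do. Multiplying a critical kernel by a power of a logarithm does not rescue it. The next result gives the rate of divergence.

**Theorem 2.2.** Assume $(C_1)$ and $(C_2)$, let $L$ have index $\alpha\ge\alpha_d$, and fix an interior point $x$. As $n\to\infty$ and $\lambda\to0$,
$$EV\asymp\begin{cases}\log(1/\lambda)&\text{if }\alpha=\alpha_d,\\ \lambda^{-(\alpha-\alpha_d)/(2d)}&\text{if }\alpha>\alpha_d.\end{cases}$$
If $d=1$, $L$ has exact index 6 and $g''$ is bounded, then
$$E\{\hat g(x)-g(x)\}^2\sim c_*\sigma^2\log\frac1{nh},\qquad c_*=\frac{\sqrt{\pi/2}}{\Gamma(3/4)^2}=0.8346\ldots \tag{3}$$

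The number $c_*$ is Gauss's constant. It does not depend on $f$, $K$ or $\eta$.

Below the critical index, a single bound can cover both sparse and dense windows, including those at the boundary.

**Theorem 2.3.** Assume $(C_1)$ and $(C_2)$, and let $L$ have index $\alpha$ with $d+3<\alpha<\alpha_d$. Suppose the Hessian of $g$ is bounded in norm by $B$. Then for all $n\ge n_0$, $0<h\le1$ and $x\in\mathcal I$,
$$E\{\hat g(x)-g(x)\}^2\le C\left\{\frac{\sigma^2}{1+nh^d}+B^2(h+n^{-1/d})^4\right\}, \tag{4}$$
where $n_0$ and $C$ do not depend on $h$, $x$, $g$ or $\sigma$. When $d=1$, a kernel of index $\alpha$ admits such a bound only if $4<\alpha<6$.

Thus, in one dimension, the only Student kernel with integer degrees of freedom that satisfies (4) is the one with four. Taking that kernel, with a symmetric $K$ and $\eta=(1+nh)^{-1}$, also meets the conditions of the theorem of Cheng *et al.* The classical formula is therefore retained at interior points, for the bandwidths that they consider.

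One might suspect that the divergence is caused by rare samples. Our last result shows that it occurs in typical ones. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$, and let $\alpha>d+2$. Write $w(z)$, for $z\in\Pi$, for the local linear weights at the origin based on the kernel $|z|^{-\alpha}$. Put
$$v_d(\alpha)=E\sum_{z\in\Pi}w(z)^2\in(0,\infty].$$

**Theorem 2.4.** Assume $(C_1)$ and $(C_2)$, and let $L$ have exact index $\alpha>d+2$. Suppose $g$ is Lipschitz, and the errors are independent, identically distributed and independent of the design. As $n\to\infty$ and $\lambda\to0$,
$$\int_{\mathcal I}(\hat g-g)^2\to\sigma^2v_d(\alpha)\quad\text{in probability}.$$
The limit is finite if and only if $\alpha<\alpha_d$. The same conclusions hold for the local linear interpolant with weights $|X_i-x|^{-\alpha}$.

## 3. Numerical implications

For Student kernels the theorems give the following ranges.

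| $d$ | $\alpha_d$ | Variance bounded in $h$ if and only if | Bound (4) holds if |
|---|---|---|---|
| 1 | 6 | $\nu<5$ | $3<\nu<5$ |
| 2 | 14 | $\nu<12$ | $3<\nu<12$ |
| 3 | 26 | $\nu<23$ | $3<\nu<23$ |

In one dimension, with seven degrees of freedom, the variance is of size $(nh)^{-1}$ as $nh\to0$. With nine it is of size $(nh)^{-2}$. With five, the leading term in (3) increases by only about $1.9\sigma^2$ for each tenfold reduction of $h$. Such slow growth would be hard to detect at conventional bandwidths. These values come from the theorems; we have not run simulations.

An informal calculation explains the number six. Measure distance in units of the mean spacing, and suppose two design points are a small distance $\delta$ apart. Seen from distance $R$, each has weight $R^{-\alpha}$. The pair controls the fitted slope as long as $R^{-\alpha}\delta^2>1$. The curve therefore follows their chord out to $R=\delta^{2/\alpha}$, where it reaches a height of about $R/\delta$. This spike contributes $R^3/\delta^2=\delta^{6/\alpha-2}$ to integrated squared error, which is integrable in $\delta$ precisely when $\alpha<6$.

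In higher dimensions the pair is replaced by a cluster of $d+1$ points lying close to a hyperplane. We have not determined the threshold for polynomials of higher degree, or whether the restriction $\alpha>d+3$ in Theorem 2.3 is necessary when $d\ge2$.

## Appendix: Proofs of Theorems 2.1–2.4

### A.1. Preliminaries

Move the origin to $x$. Label the design points $Z_1,\dots,Z_n$ in order of their distances $r_1<\dots<r_n$ from it. Put $\ell(t)=L(t/h)$, $\ell_j=\ell(r_j)$ and $K_j=K(Z_j/h)$, and note that $K_j\le C\ell_j$. Here $C$ and $c$ denote generic positive constants, which in upper bounds do not depend on $n$, $h$ or $x$. Let $\bar W_j$ and $\tilde W_j$ be the weights of $\bar g$ and $\tilde g$.

We have $F(t)=\Pr(|X_1-x|\le t)\asymp t^d$ for $t\le\sqrt d$, uniformly in $x$. Also, $F(r_j)$ has a beta distribution. Two facts follow.

**(D1)** Given $Z_m,\dots,Z_n$, the $m-1$ nearer points, taken in random order, are independent. Their common density is at most $Cr_m^{-d}$ on the ball of radius $r_m$.

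**(D2)** With $t_j=(j/n)^{1/d}$, we have $E(r_j/t_j)^q\le C_q$ if $q\ge0$, and also if $q<0$ and $j\ge|q|+1$.

For any set of at least $d+1$ points in general position, define
$$\Lambda=\min\Big\{\sum\ell_jP(Z_j)^2:\ P\text{ affine},\ P(0)=1\Big\},\qquad H=\sum\ell_jZ_jZ_j^T .$$
With $P$ the minimizer, put
$$\tau(y)=\Lambda\{\ell(|y|)^{-1}+y^TH^{-1}y\},\qquad U(y)=\{P(y)^2+\tau(y)\}^{-1}.$$
A subscript $i$ on $\Lambda$, $P$, $H$ or $U$ means that the set is the design with $Z_i$ removed. Let $\Lambda_K$ be the version of $\Lambda$ with $K_j$ in place of $\ell_j$, and put $V^*=\sum W_j^2/\ell_j$.

**Lemma A.1.** If $n\ge d+2$, then almost surely
$$\tilde W_i=P_i(Z_i)U_i(Z_i),\qquad W_i^2\le C(1+\eta^{-1})U_i(Z_i), \tag{A.1}$$
$$V^*\le C\min\{(1+\eta^{-1})\Lambda^{-1},\ \Lambda_K^{-1}+\Lambda^{-1}\}. \tag{A.2}$$

*Proof.* Let $S=\sum\ell_jv_jv_j^T$, and let $S_i$ omit the $i$th term. Block inversion gives $\Lambda_i=\det S_i/\det H_i$ and
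$$v_i^TS_i^{-1}v_i=P_i(Z_i)^2/\Lambda_i+Z_i^TH_i^{-1}Z_i .$$
The first coordinate of $S_i^{-1}v_i$ is $P_i(Z_i)/\Lambda_i$. The identity in (A.1) now follows from the Sherman–Morrison formula.

For a set $J$ of $d+1$ indices, let $\Delta_J=\det(v_j)_{j\in J}$. Write $K_J$ and $\ell_J$ for products over $J$, and put $\Omega_J=K_J+\eta\ell_J$. The Cauchy–Binet formula gives Jacobi's (1841) representation of least squares as an average of interpolants:
$$\hat g(x)=\sum_J\Omega_J\Delta_J^2\,g_J(0)\Big/\sum_J\Omega_J\Delta_J^2, \tag{A.3}$$
where $g_J$ is the affine function through the data indexed by $J$. For $i\in J$, the coefficient of $Y_i$ in $g_J(0)$ is $\pm\det(Z_j)_{j\in J\setminus i}/\Delta_J$. Since $\eta\ell_J\le\Omega_J\le(C+\eta)\ell_J$, Jensen's inequality and the Cauchy–Binet formula yield
$$W_i^2\le(1+C/\eta)\,\ell_i\det H_i/\det S .$$
The ratio $\ell_i\det H_i/\det S$ equals $U_i(Z_i)$, because $\det S=(1+\ell_iv_i^TS_i^{-1}v_i)\det S_i$.

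Finally, $\sum\tilde W_j^2/\ell_j=1/\Lambda$ and $\sum\bar W_j^2/\ell_j\le C/\Lambda_K$. Convexity gives the second bound in (A.2). With $H_K=\sum K_jZ_jZ_j^T$, it also gives
$$V^*\le(C\det H_K+\eta\det H)/(D_K+\eta D_L).$$
The first bound follows because $\det H_K\le C\det H$. ∎

Let $k$ be a large fixed integer. Let $\mathcal F$ be the sigma-field generated by $Z_k,\dots,Z_n$, and put $G_l=\sum_{j\ge k}\ell_jr_j^l$. The next lemma uses a small-ball argument of the kind familiar for sample covariance matrices (e.g. Mourtada, 2022).

**Lemma A.2.** Suppose (2) holds for some $a>0$, not necessarily less than $\alpha_d$. If $k$ is large enough and $n\ge2k$, there is an $\mathcal F$-measurable $Q\ge1$ with $EQ^8\le C$ such that, for every affine $P$,
$$P(0)^2G_0+|\nabla P|^2G_2\le Q\sum_{j\ge k}\ell_jP(Z_j)^2. \tag{A.4}$$

*Proof.* For $2k\le m\le n$, let $\gamma_m^2$ be the minimum of $m^{-1}\sum_{j=k}^{m-1}P(Z_j)^2$ subject to $P(0)^2+r_m^2|\nabla P|^2=1$. If $\gamma_m<\delta/2$, then some such $P$ satisfies $|P|\le\delta$ at no fewer than $m/4$ of the $m-1$ nearest points.

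For a fixed normalized $P$, (D1) shows that each point satisfies $|P|\le3\delta$ with conditional probability at most $C\delta$. A $\delta$-net of the normalized functions has at most $C\delta^{-d}$ members. Hence, for small $\delta$ and $m\ge8d$,
$$\Pr(\gamma_m<\delta/2)\le C\delta^{-d}2^m(C\delta)^{m/4}\le(C\delta)^{m/8}. \tag{A.5}$$
Thus $\gamma=\min_m\gamma_m$ satisfies $\Pr(\gamma<\delta)\le(C\delta)^{k/4}$.

For every $m\ge k$,
$$\sum_{j=k}^mP(Z_j)^2\ge\gamma^2\sum_{j=2k}^m\{P(0)^2+r_j^2|\nabla P|^2\}.$$
Since the $\ell_j$ are non-increasing, summation by parts allows us to insert these weights on both sides. By (2), each term with $k\le j<2k$ on the left of (A.4) is at most $C(r_{2k}/r_k)^a$ times the term with $j=2k$. So we may take $Q=C\gamma^{-2}(r_{2k}/r_k)^a$. Its eighth moment is bounded for large $k$, by (D2). ∎

In particular, $\Lambda\ge G_0/Q$. If $\eta$ is bounded away from zero, then by (A.2),
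$$\sum_{j\ge k}W_j^2\le\ell_kV^*\le CQ. \tag{A.6}$$

It remains to control the nearest points. The following estimate is the main step.

**Lemma A.3.** In the setting of Lemma A.2, suppose $b=a/2-1>d$, and let $1\le p<1+d/(2b)$. Construct $U$ from $Z_k,\dots,Z_n$ and between $d$ and $k$ further points, at distances $\rho_1\le\rho_2\le\dots\le r_k$ from the origin. Suppose $0\le\epsilon\le r_k$ and
$$\ell(t)\le C\ell_k\{r_k/(t+\epsilon)\}^a\qquad\text{for }0<t\le r_k. \tag{A.7}$$
Then
$$\int_{|y|\le r_k}U(y)^p\,dy\le Cr_k^d\,Q^{p-1/2}\{r_k/(\rho_d+\epsilon)\}^{(2p-1)b-d}.$$

*Proof.* Rescale so that $r_k=1$, whence $G_2\ge\ell_k$. We integrate along the rays $y=t\omega$, where $|\omega|=1$ and $0<t\le1$.

Wherever $|P|\ge1/2$ we have $U\le4$. If a ray meets $\{|P|<1/2\}$, then $P(t\omega)=1-t/t_0$ for some $t_0>0$, and the intersection lies in $t_0/2<t<3t_0/2$. In that case $|\nabla P|\ge1/t_0$, so (A.4) gives $\Lambda\ge G_2/(Qt_0^2)$. By (A.7), on the intersection,
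$$\Lambda/\ell(t)\ge cQ^{-1}t_0^{2b}.$$

Let $\xi$ be a unit vector orthogonal to the nearest $d-1$ of the further points. Using (A.7) again,
$$\xi^TH\xi\le G_2+\sum_{j\ge d}\ell(\rho_j)\rho_j^2\le CG_2(\rho_d+\epsilon)^{-2b}.$$
Since $y^TH^{-1}y\ge(y\cdot\xi)^2/\xi^TH\xi$, we obtain on the intersection
$$\tau(y)\ge\tau_*=cQ^{-1}(t_0^b+\psi)^2,\qquad\text{where }\psi=|\omega\cdot\xi|\,(\rho_d+\epsilon)^b .$$
The integral of $U^pt^{d-1}$ over the intersection is therefore at most
$$Ct_0^{d-1}\int_{-\infty}^\infty\{(1-t/t_0)^2+\tau_*\}^{-p}dt=Ct_0^d\,\tau_*^{1/2-p}\le CQ^{p-1/2}\psi^{-(2p-1-d/b)} .$$
The exponent $2p-1-d/b$ lies in $(0,1)$, so the last expression is integrable in $\omega$. ∎

### A.2. Upper bounds for the variance

Assume (2), and fix a large constant $\lambda_0$.

*The case $\lambda\le\lambda_0$.* Here $\eta$ is bounded away from zero. Given $\mathcal F$, apply Lemma A.3 to each of the $k-1$ nearest points, holding the other $k-2$ fixed. By (D1), (A.1) and (A.6),
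$$E(V^p\mid\mathcal F)\le CQ^p\,E\big[\{r_k/(\rho_d+\epsilon)\}^{(2p-1)b-d}\,\big|\,\mathcal F\big]. \tag{A.8}$$
Moreover, (D1) gives $\Pr(\rho_d\le tr_k\mid\mathcal F)\le Ct^{d^2}$.

Under condition (a) we may increase $a$ so that $d<b<d^2+d$, and (A.7) holds with $\epsilon=0$. For $p=1$, and for some $p>1$, we have $(2p-1)b-d<d^2$. For these values of $p$,
$$E(V^p\mid\mathcal F)\le CQ^p. \tag{A.9}$$

If instead $L$ has index $\alpha\ge\alpha_d$, then (A.7) holds with $a=\alpha$ and $\epsilon=\min(h,r_k)$. Take $p=1$ and note that $b-d-d^2=(\alpha-\alpha_d)/2$. The right side of (A.8) is at most $CQ\{1+\log(r_k/\epsilon)\}$ if $\alpha=\alpha_d$, and at most $CQ(r_k/\epsilon)^{(\alpha-\alpha_d)/2}$ otherwise. Since $r_k/\epsilon\le1+n^{1/d}r_k\lambda^{-1/d}$, the upper bounds in Theorem 2.2 follow from (D2).

*The case $\lambda>\lambda_0$.* Choose $m\asymp\lambda$ with $k\le m\le n/2$. Then
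$$G_0\ge m\ell_{2m}\ge cm(1+r_{2m}/h)^{-a},$$
so (D2) and Lemma A.2 give $E(\lambda/\Lambda)^4\le C$.

Let $K$ be bounded away from zero on $|u|\le\delta_0\le1$. Put $m'=\lfloor c\lambda\rfloor$ with $c$ small; then $m'\ge2k$ if $\lambda_0$ is large. By a binomial tail bound and (A.5), the event $\{r_{m'}\le\delta_0h,\ \gamma_{m'}\ge c\}$ has probability at least $1-Ce^{-c\lambda}$. On this event $\Lambda_K\ge c\lambda$.

Use the second bound in (A.2) on the event. On its complement use the first bound, $(C_2)$ and the Cauchy–Schwarz inequality. Since $V\le L(0)V^*$, we obtain
$$E(\lambda V)^2\le C+C\lambda^{2\beta}e^{-c\lambda}\le C. \tag{A.10}$$

Results (A.9) and (A.10) show that (a) implies (b) in Theorem 2.1. Clearly (b) implies (c).

### A.3. Lower bounds for the variance

If $r_1>h$ then $\hat g(x)=\tilde g(x)$, whatever the value of $\eta$. So it suffices to bound
$$\mathcal V=E\Big\{\sum\tilde W_j^2\,I(r_1>h)\Big\}$$
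from below. Both $EV$ and $\sigma^{-2}E\{\hat g(x)-g(x)\}^2$ are at least $\mathcal V$.

Let $T$ be less than the distance from $x$ to the boundary. Choose $\Theta$ and $\pi_0>0$ so that, with probability at least $\pi_0$, a sample of $n-d-1$ points lies outside the ball of radius $T$ and satisfies $\sum\ell_jr_j^2\le\Theta$.

Let $R=4^{-i}T\ge4h$, where $i\ge1$, and let $u_1,\dots,u_d$ be the coordinate vectors. Consider configurations of the following kind, where $\kappa>0$ is a small constant.

- For each $j\le d$, a point $y_j$ lies within $\kappa R$ of $Ru_j/2$.
- One further point $y$ lies in the ball $\mathcal B$ with centre $Ru_1/2$ and radius $R/8$.
- The remaining points satisfy the conditions of the preceding paragraph.

In such a configuration $R/4<r_1<R$. Hence $r_1>h$, and different values of $R$ give disjoint events.

Construct $\Lambda$, $P$ and $H$ from all the points except $y$. The affine function equal to 1 at the origin and to 0 at $y_1,\dots,y_d$ is bounded in modulus by $C|z|/R$ for $|z|\ge R$. Therefore $\Lambda\le C\Theta/R^2$. The least eigenvalue of $H$ is at least $c\ell(R)R^2$. It follows that both $\sup_{\mathcal B}\tau$ and $\max_jP(y_j)^2$ are at most
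$$\tau_R=C\Theta/\{R^2\ell(R)\}.$$

Suppose $\tau_R\le\tau_0$, where $\tau_0$ is a small constant. Then $|\nabla P|\asymp1/R$, and $P$ vanishes within $R/16$ of the centre of $\mathcal B$. The part of $\mathcal B$ on which $\tau_R\le P^2\le4\tau_R$ therefore has volume at least $cR^d\tau_R^{1/2}$. There, by (A.1), the squared weight of $y$ is at least $1/(25\tau_R)$.

Integrating over $y,y_1,\dots,y_d$, and summing over their labels, gives
$$\mathcal V\ge c\pi_0\sum_R(nR^d)^{d+1}\tau_R^{-1/2}I(\tau_R\le\tau_0). \tag{A.11}$$

*Completion of Theorem 2.1.* Fix $n$ and $T$, and take $\Theta=nd\,\ell(T)$ and $h=4^{-m}T$. Suppose $\mathcal V$ stays bounded as $m\to\infty$. Removing the indicator from (A.11) changes the sum by only a bounded amount. So, with $\phi_j=4^{j\alpha_d/2}L(4^j)^{1/2}$,
$$\phi_1+\dots+\phi_{m-1}\le C\phi_m\qquad\text{for all }m.$$

We use the argument of Bari and Stechkin (1956). The partial sums $\Phi_m$ of the $\phi_j$ satisfy $\Phi_m\ge(1+1/C)\Phi_{m-1}$. Hence, for some $\delta\in(0,1)$ and all $j<m$,
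$$\phi_j\le\Phi_j\le4^{-\delta(m-1-j)}\Phi_{m-1}\le C4^{-\delta(m-j)}\phi_m .$$
Since $L$ is monotone, bounded and positive, this gives (2) with $a=\alpha_d-2\delta$. Thus (c) implies (a), and the last assertion of the theorem also follows.

*Lower bounds in Theorem 2.2.* Take $T=cn^{-1/d}$. With probability bounded away from zero, no point falls within distance $T$ of the origin. Given that event, and since $\alpha>d+2$, the mean of $\sum\ell_jr_j^2$ is at most $Ch^\alpha T^{2-\alpha}$. By Markov's inequality we may take $\Theta=Ch^\alpha T^{2-\alpha}$ and $\pi_0\ge c$. Then $\tau_R\asymp(R/T)^{\alpha-2}$, and (A.11) becomes
$$\mathcal V\ge c\sum_{4h\le R\le cT}(R/T)^{(\alpha_d-\alpha)/2}. \tag{A.12}$$
As $h/T\asymp\lambda^{1/d}$, this gives the stated orders.

### A.4. The constant in (3)

By (A.3) the conditional bias is an average of the errors of chords of $g$, and so is bounded. It remains to prove that $EV\sim c_*\log(1/\lambda)$.

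Multiply all distances by $nf(x)$. The bandwidth becomes $\epsilon=nf(x)h$. The design intensity becomes a bounded function $\varphi$, which converges locally uniformly to 1. Normalize $\ell$ so that $t^6\ell(t)\to1$ as $t/\epsilon\to\infty$. Multiplying $L$ and $K$ by the same constant does not change (1).

Let $W(y;z)$ be the weight of the point $y$ when the design consists of $y$, $z$ and $n-2$ other random points. In this subsection $r_1$, $r_k$ and $Q$ refer to those $n-2$ points. In each term of $V$, single out the nearest point $z$ other than $y$. Terms with $|y|>r_k$ contribute $O(1)$, by (A.6). Therefore
$$EV=O(1)+(1-n^{-1})\int E\{N(z)\}\,\varphi(z)\,dz,$$
where
$$N(z)=I(|z|<r_1)\int_{|y|\le r_k}W(y;z)^2\varphi(y)\,dy .$$
Lemma A.3, with $p=1$ and $b=2$, gives
$$N(z)\le CQ^{1/2}r_k^2\,I(|z|<r_1)\big/\{|z|+\min(\epsilon,r_k)\}.$$
So the ranges $|z|\le\epsilon$ and $|z|\ge1$ contribute $O(1)$. Also, $|z|N(z)$ is bounded in $L^2$, and hence is uniformly integrable.

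Now let $z\to0$ with $|z|/\epsilon\to\infty$. The sums $A_l=\sum\ell_jZ_j^l$ over the $n-2$ points are tight for $l=0,1,2$. The sum $A_2$ converges in distribution to $A=\sum_{u\in\Pi}u^{-4}$. Adjoining $z$ to these points, we find that $P(y)=1-y/t_0$ and, in probability,
$$t_0=\frac{\ell(|z|)z^2+A_2}{\ell(|z|)z+A_1}\sim z,\qquad H\sim z^{-4},\qquad\Lambda\sim A_2z^{-2}.$$

The set $\{|P|\ge1/2\}$ contributes $O_p(|z|)$ to $|z|N(z)$, by (A.1). On its complement, with probability tending to one, the window is empty, so that $W=P/(P^2+\tau)$. Substitute $P=z^2s$. Then $\tau\sim2A_2z^4$ for each fixed $s$, and $\tau\ge cA_2z^4$ throughout $\{|P|<1/2\}$. By dominated convergence, $|z|N(z)$ converges in distribution to
$$\int_{-\infty}^\infty\frac{s^2\,ds}{(s^2+2A)^2}=\frac{\pi}{2\sqrt{2A}} .$$

Write $|z|=\epsilon^u$ with $0<u<1$, and integrate over $u$ and both signs of $z$. Bounded convergence gives
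$$EV\sim2^{-1/2}\pi\,E(A^{-1/2})\log(1/\epsilon).$$
Finally, $Ee^{-sA}=\exp\{-2\Gamma(3/4)s^{1/4}\}$, whence
$$E(A^{-1/2})=\pi^{-1/2}\int_0^\infty s^{-1/2}Ee^{-sA}\,ds=\pi^{-1/2}\,\Gamma(3/4)^{-2}.$$
This proves (3).

### A.5. Proof of Theorem 2.3

The variance term is covered by Theorem 2.1. Put $s=h+n^{-1/d}$. We first show that, for $l\in\{0,2,3\}$ with $l<\alpha-d$ and for large $k$,
$$\frac{G_l}{nh^\alpha s^{d+l-\alpha}}\ \text{ and its reciprocal have bounded eighth moments.} \tag{A.13}$$
Minkowski's inequality and (D2) give
$$\|G_l\|_8\le Ch^\alpha\sum_j(h+t_j)^{l-\alpha}\le Cnh^\alpha s^{d+l-\alpha}.$$
For the reciprocal, choose $m\asymp ns^d$ with $k\le m\le n/2$. Then use (D2) in the inequality $G_l\ge m\ell_{2m}r_m^l$.

The estimator reproduces affine functions, so its conditional bias is at most $\frac12B\sum|W_j|r_j^2$ in modulus. Let $N_0=k+\#\{j\ge k:r_j\le h\}$. The terms with $j<k$ or $r_j\le h$ sum to at most $(VN_0)^{1/2}(h+r_k)^2$.

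The square of this quantity has mean $O(s^4)$. For $\lambda\le\lambda_0$ this follows from (A.9), because $N_0$ and $r_k$ are $\mathcal F$-measurable. For $\lambda>\lambda_0$ it follows from (A.10) and Hölder's inequality.

For the other terms, $K_j=0$, and so
$$|W_j|\le|\tilde W_j|=\ell_j|P(Z_j)|/\Lambda,$$
where $P$ is the minimizer for the whole design. By (A.4), $G_0+|\nabla P|^2G_2\le Q\Lambda$. These terms therefore sum to at most
$$(G_2+|\nabla P|G_3)/\Lambda\le Q\{G_2/G_0+G_3/(G_0G_2)^{1/2}\}.$$
By (A.13) and Hölder's inequality, the mean square of the right side is $O(s^4)$. This proves (4).

For the converse let $d=1$. The case $\alpha\ge6$ is excluded by Theorem 2.1. Suppose $\alpha\le4$, and take $x=0$, $h=1/n$ and $g(y)=y^2/2$. Measure distance in units of $h$.

The event $\{r_1>1\}$ has probability bounded away from zero. On it, (A.3) shows that the modulus of the conditional bias is at least
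$$\tfrac12h^2\sum_j a_jZ_j\Big/\sum_j a_j,\qquad\text{where }a_j=\ell_j\sum_{i<j}\ell_i(Z_j-Z_i)^2 .$$
As $n\to\infty$, we have $\sum a_jZ_j\ge\ell_1\sum\ell_j(Z_j-Z_1)^2Z_j\to\infty$ in probability, because $\int^\infty u^{3-\alpha}du=\infty$. On the other hand, for each fixed $M$,
$$\sum a_j\le O_p(1)+M^{-1}\sum a_jZ_j .$$
The ratio therefore diverges in probability. So the mean squared bias is not $O(h^4)$, which contradicts (4) on letting $\sigma\to0$.

### A.6. Proof of Theorem 2.4

Fix an interior point $x$, and multiply distances from it by $\{nf(x)\}^{1/d}$. The design, marked by the errors, converges to $\Pi$ with independent marks. The window is empty with probability tending to one, and after normalization $\ell(t)\to t^{-\alpha}$.

Points beyond distance $M$ contribute $O(M^{d+2-\alpha})$, in mean absolute value, to each of $\sum\ell_jv_jv_j^T$ and $\sum\ell_jv_je_j$. Since $g$ is Lipschitz, $\sum\ell_jv_j\{g(X_j)-g(x)\}=O_p(n^{-1/d})$. Hence, in distribution,
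$$\hat g(x)-g(x)\to\zeta=\sum_{z\in\Pi}w(z)e_z,\qquad V\to\sum_{z\in\Pi}w(z)^2,$$
and $E\zeta^2=\sigma^2v_d(\alpha)$.

The same truncation shows that the limits at two distinct points are independent. Computing the first two moments, we deduce that for every $M>0$,
$$\int_{\mathcal I}\min\{(\hat g-g)^2,M\}\to E\min(\zeta^2,M)\quad\text{in }L^2. \tag{A.14}$$

Suppose $\alpha\ge\alpha_d$. The argument leading to (A.12) applies to $\Pi$, with $\ell(t)=t^{-\alpha}$, $T=1$ and no lower limit on $R$. The sum then diverges, so $v_d(\alpha)=\infty$. Letting $M\to\infty$ in (A.14) shows that the integrated squared error tends to infinity in probability.

Suppose $\alpha<\alpha_d$. By (A.9), $V$ is bounded in $L^p$ for some $p>1$, uniformly in $x$. Therefore $EV\to v_d(\alpha)<\infty$. In the original units, the Cauchy–Schwarz inequality and (A.2) bound the squared conditional bias by
$$C(Vr_k^2+V^*G_2)\le C(Vr_k^2+QG_2/G_0).$$
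By (A.9) and (A.13), this has mean $O(n^{-2/d})$, uniformly in $x$. So the mean integrated squared error converges to $\sigma^2v_d(\alpha)$.

It follows that the difference between the integrated squared error and the left side of (A.14) has limiting mean $E\zeta^2-E\min(\zeta^2,M)$. This difference is non-negative, and its limiting mean tends to zero as $M\to\infty$. Convergence in probability follows.

For the interpolant, omit $K$ and put $\ell(t)=t^{-\alpha}$ and $h=0$, deleting the factor $h^\alpha$ in (A.13). Lemmas A.1–A.3, result (A.9) and the argument above then apply without change. ∎
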